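# Provably Size-Independent Universality for Neural Pfaffians

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks for fermions obtain antisymmetry by summing $K$ determinants or, increasingly, $K$ Pfaffians of permutation equivariant matrices. In practice $K$ is kept fixed as the number of particles $n$ grows, yet the known guarantee for representing every continuous antisymmetric function takes $K$ linear in $n$. This paper determines when a fixed number of Pfaffians is enough. The deciding quantity is the *width* $r$ of the target, the number of particles that can share a cross-section of the system. In three dimensions, $8r^2$ Pfaffians represent every target of width $r$ exactly, *however large $n$ is*, whereas no fixed number of determinants can approximate all targets of width two. Conversely, $\Omega(\log r)$ complex or $\Omega(\log^2 r)$ real Pfaffians are necessary, so no fixed number is universal in general. We also find all cases in which one Pfaffian is universal, and reduce the bound for unrestricted real targets in the plane from $O(n)$ to $O(\sqrt n)$.

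## 1 Introduction

The wave function of $n$ fermions in $\mathbb R^d$ changes sign when two particles are exchanged. Neural models build this in by computing a few equivariant matrices and adding up their determinants (Pfau et al., 2020) or their Pfaffians (Kim et al., 2024; Gao & Günnemann, 2024). The matrices can be made arbitrarily expressive by enlarging the network. The number of terms is a separate choice, and it is natural to ask whether a fixed choice limits what can be learned.

For determinants this question goes back to Hutter (2020), who showed that one term suffices if the matrix may be discontinuous, and left open the continuous case for $d>1$. Networks compute continuous functions, and with continuous matrices the best guarantee we know of is $dn+1$ terms (Ye et al., 2024). Every determinant is a Pfaffian, so the same guarantee covers Pfaffian models. To our knowledge, nothing further was known about the number of Pfaffians needed for uniform approximation. It was possible that one always suffices, and also possible that Pfaffians need as many terms as determinants. This paper rules out both.

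### 1.1 Our Contributions

Say that an antisymmetric function $\psi$ has *width at most $r$* if there is a continuous $h:\mathbb R^d\to\mathbb R$ such that $\psi$ vanishes whenever $r+1$ particles have the same value of $h$. A wire of bounded density has bounded width, whatever its length. So does an array of separated fragments of bounded size. Every target has width at most $n$.

For even $n$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $p_{\mathbb F}(n,d,r)$ be the number of continuous Pfaffians needed to approximate all continuous targets of width at most $r$. Let $q_{\mathbb F}(n,d,r)$ be the corresponding number of determinants. Our main results are Theorems 4 and 9. For $d\ge3$ and even $r$ with $4\le r\le n$, they give
$$
\lfloor\log_2(r+12)\rfloor-2\;\le\;p_{\mathbb F}(n,d,r)\;\le\;\binom{(d+1)r}{2}+1 .
$$
Neither side depends on $n$. Hence *a bounded number of Pfaffians is universal if and only if the width is bounded*. Determinants behave differently: by Proposition 8,
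$$
q_{\mathbb F}(n,d,2)\ge\lfloor\log_2(n-2)\rfloor-1 .
$$

For unrestricted targets, one real Pfaffian is universal exactly when $d=1$ or $n=2$, and one complex Pfaffian exactly when $d\le2$ or $n=2$ (Corollary 10). In the plane, $\sqrt{2n}+1$ real terms suffice (Theorem 12).

All upper bounds are exact representations. All lower bounds exhibit a target with $|\psi|\le1$ on which every model has uniform error at least $1$, the error of the zero function. We do not determine the exact growth rate in $r$.

## 2 Related Work

**Architectures.** Pfaffian wave functions were used in quantum Monte Carlo by Bajdich et al. (2006). Kim et al. (2024) parametrise the pair function with a network, while Gao & Günnemann (2024) form the matrix from an overcomplete set of equivariant orbitals. Robledo Moreno et al. (2022) enlarge a determinant with rows for hidden particles.

**Expressivity.** Besides Hutter (2020) and Ye et al. (2024), universal continuous representations are given by Chen & Lu (2023) and Fu (2026). In three dimensions their size grows with $n$. Carleo & Rossi (2026) ask how many antisymmetric blocks are unavoidable. They show that, for $d\le3$, one fixed determinant times a symmetric factor is dense in the first-order Sobolev norm. That norm does not control pointwise error, so there is no conflict with our lower bounds. Huang et al. (2023) prove lower bounds for determinants with polynomial entries, and Zweig & Bruna (2022) for ordinary Slater determinants.

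**Techniques.** Our construction orders the particles by a scalar function, as do Hutter (2020) and Ye et al. (2024). Their terms vanish when two particles tie. Ours pass through ties by means of the classical relation between Pfaffians and Clifford products (Caianiello & Fubini, 1952). Our lower bounds use a vector bundle studied by Fuks (1970) and Cohen & Handel (1978), a cup product argument of the kind used by Smale (1987), and cycles of nested orbiting clusters (Cohen, 1976; Hưng, 1990).

## 3 Preliminaries

We assume familiarity with vector bundles and characteristic classes, see Milnor & Stasheff (1974). The published results that we use are stated in Appendix A.

**Notation.** Throughout, $n$ is even and $\mathcal X=(\mathbb R^d)^n$. The group $S_n$ permutes the particles, and $P_\sigma$ is the permutation matrix of $\sigma$. We write $F_n\subset\mathcal X$ for the configurations of distinct points and $B_n=F_n/S_n$. Cohomology has coefficients in $\mathbb Z/2$, and $\alpha[M]$ is the value of a class $\alpha$ on the fundamental class of a closed manifold $M$.

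**Equivariance and Averaging.** Given a representation $\rho$ of $S_n$, a function is equivariant if $f(\sigma x)=\rho(\sigma)f(x)$. It is symmetric if $\rho$ is trivial and antisymmetric if $\rho$ is the sign. The average
$$
\mathcal Qf(x)=\frac1{n!}\sum_{\sigma}\rho(\sigma)^{-1}f(\sigma x)
$$
is equivariant, and agrees with $f$ on any invariant set where $f$ is already equivariant (see Elesedy & Zaidi, 2021). A *target* is a continuous antisymmetric function $\psi:\mathcal X\to\mathbb F$.

**Models.** A *pair matrix* is a continuous map $A$ into the skew-symmetric $n\times n$ matrices over $\mathbb F$ with $A(\sigma x)=P_\sigma A(x)P_\sigma^\top$. An *orbital matrix* is a continuous map $\Phi$ into $\mathbb F^{n\times n}$ with $\Phi(\sigma x)=P_\sigma\Phi(x)$. The domain is $\mathcal X$ unless we say otherwise. By a Pfaffian we mean $\operatorname{Pf}A$, and by a determinant $\det\Phi$. The identity
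$$
\operatorname{Pf}(TAT^\top)=\det T\,\operatorname{Pf}A
$$
shows that Pfaffians are antisymmetric. It also gives $\det\Phi=\operatorname{Pf}(\Phi\Omega\Phi^\top)$ for any constant $\Omega$ with Pfaffian $1$.

**Width.** For continuous $h:\mathbb R^d\to\mathbb R$, let
$$
W_r(h)=\{x\in F_n:\text{ no } r+1 \text{ of the numbers } h(x_1),\dots,h(x_n)\text{ are equal}\}.
$$
This set is open and invariant. A target has width at most $r$ if it vanishes outside $W_r(h)$ for some $h$. Formally, $p_{\mathbb F}(n,d,r)$ is the least $K$ such that every such target is a limit, uniformly on compact sets, of sums of $K$ Pfaffians over $\mathbb F$. We define $q_{\mathbb F}$ in the same way with determinants.

## 4 Universality and Common Zeros

Both directions of our analysis come down to whether $K$ Pfaffians can avoid vanishing simultaneously.

### 4.1 Setup

Let $\xi=(F_n\times\mathbb R^n)/S_n$, a rank $n$ vector bundle over $B_n$. An orbital matrix is a list of $n$ sections of $\xi\otimes\mathbb F$, and a pair matrix is a skew bilinear form on $\xi\otimes\mathbb F$. An antisymmetric function is a section of $\det\xi\otimes\mathbb F$.

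For a real bundle with Stiefel–Whitney classes $w_k$, define the power sums $s_k$ by Newton's identity modulo 2,
$$
\sum_{k\ge1}s_kz^k=\frac{\sum_{k\text{ odd}}w_kz^k}{\sum_{k\ge0}w_kz^k}. \tag{1}
$$
They are additive under direct sums, satisfy $s_{2k}=s_k^2$, and equal $w_1^k$ for a line bundle.

### 4.2 A Sufficient Condition and an Obstruction

**Lemma 1.** Let $W\subset F_n$ be open and invariant. Let $A_1,\dots,A_K$ be bounded pair matrices on $W$ with $\sum_k|\operatorname{Pf}A_k|^2\ge c>0$. Then every target that vanishes outside $W$ is a sum of $K$ Pfaffians. The same holds for orbital matrices and determinants.

*Proof.* On $W$ we have $\psi=\sum_kJ_k\operatorname{Pf}A_k$, where
$$
J_k=\frac{\psi\,\overline{\operatorname{Pf}A_k}}{\sum_l|\operatorname{Pf}A_l|^2}
$$
is continuous and symmetric, and $|J_k|\le|\psi|/\sqrt c$. Put $\tau_k=J_k/|J_k|^{1/2}$, with $\tau_k=0$ where $J_k=0$. The matrix $T_k=I+(\tau_k-1)\mathbf 1\mathbf 1^\top/n$ commutes with permutations and has determinant $\tau_k$. Thus
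$$
A_k'=|J_k|^{1/n}\,T_kA_kT_k^\top
$$
is a pair matrix on $W$ with Pfaffian $J_k\operatorname{Pf}A_k$. At the boundary of $W$ we have $\psi\to0$ and so $A_k'\to0$. Hence $A_k'$ extends continuously by zero. For determinants, use $|J_k|^{1/(2n)}T_k\Phi_k$. ∎

**Lemma 2.** Let $Z\subset W_r(h)$ be compact and invariant, and suppose that there is a continuous antisymmetric $\psi:Z\to\mathbb F$ with $|\psi|=1$. Suppose that a product $\alpha_1\cdots\alpha_K$ of positive-degree classes is non-zero on $Z/S_n$.

- (a) If $\mathbb F=\mathbb R$ and each $\alpha_l$ has the form $s_k(\xi)$, then $p_{\mathbb R}(n,d,r)>K$.
- (b) If $\mathbb F=\mathbb C$ and each $\alpha_l$ has the form $s_{2k}(\xi)$, then $p_{\mathbb C}(n,d,r)>K$.
- (c) If each $\alpha_l$ has the form $w_k(\xi)^2$, then $q_{\mathbb F}(n,d,r)>K$.

In each case, any $K$ terms of the relevant kind have a common zero in $Z$.

*Proof.* Let $U_l\subset B_n$ be the open set on which the $l$th term is non-zero. We claim that $\alpha_l$ vanishes on $U_l$.

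In case (a), $\xi$ carries a non-degenerate skew form over $U_l$, and hence a complex structure. So $w_k=0$ for odd $k$, and every $s_k$ vanishes by (1).

In case (b), the structure group of $\xi\otimes\mathbb C$ reduces to $Sp(n/2)$ over $U_l$. The cohomology of $BSp(n/2)$ lies in degrees divisible by four, so the odd Chern classes vanish. Since $c_k(\xi\otimes\mathbb C)\equiv w_k^2$, we have $w_k^2=0$ for odd $k$. Squaring (1) gives $s_{2k}=0$ for all $k$.

In case (c), $\xi\otimes\mathbb C$ is trivial over $U_l$, so every $w_k^2$ vanishes.

Therefore $\alpha_l$ comes from $H^*(B_n,U_l)$, and the product vanishes on $\bigcup_lU_l$. This union cannot contain $Z/S_n$, which gives a common zero.

Finally, extend $\psi$ to a continuous function bounded by $1$ and supported in $W_r(h)$, and apply $\mathcal Q$. The result is a target of width at most $r$ that equals $\psi$ on $Z$. Every sum of $K$ terms has error $1$ at a common zero of its terms. ∎

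**Example 3 (When one Pfaffian suffices).** If $n=2$, take $A_{12}=\psi$. If $d=1$, the matrix $A_{ij}=\operatorname{sgn}(x_j-x_i)$ has Pfaffian $\pm1$ on $F_n$. If $d=2$, identify $\mathbb R^2$ with $\mathbb C$ and apply Gram–Schmidt to the columns of the Vandermonde matrix $(x_i^{j-1})$. This gives a unitary orbital matrix $V$ on $F_n$, and $|\operatorname{Pf}(V\Omega V^\top)|=1$. By Lemma 1, one Pfaffian represents every target when $d=1$, and one complex Pfaffian does so when $d=2$.

## 5 Targets of Bounded Width

We now show that the number of Pfaffians can be chosen independently of the size of the system, and that the number of determinants cannot.

### 5.1 Representation with Pfaffians

**Theorem 4.** Let $N=(d+1)r$ and $K=\binom N2+1$. There are constants $c,c'>0$, depending only on $N$, with the following property. For every even $n$ and every continuous $h$, there are real pair matrices $A_1,\dots,A_K$ on $W_r(h)$, with entries bounded by $c'$, such that
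$$
\sum_{k=1}^K(\operatorname{Pf}A_k)^2\ge c .
$$
Consequently, every real or complex target of width at most $r$ is exactly a sum of $K$ Pfaffians over the same field.

The matrices $A_k$ do not depend on the target. Only the symmetric factors $J_k$ of Lemma 1 need to be learned, and the bound $|J_k|\le|\psi|/\sqrt c$ does not deteriorate with $n$.

The theorem also applies to targets that are merely small outside $W_r(h)$. If $|\psi|\le\varepsilon$ there, then $\psi\cdot(1-\varepsilon/|\psi|)_+$ has width at most $r$, so $K$ Pfaffians achieve uniform error $\varepsilon$. We give two examples before the proof.

**Example 5 (Wires).** Let $d=3$ and let $h$ be the coordinate along a wire. Suppose that, wherever $\psi\ne0$, each slab of unit thickness holds at most $r$ particles. Then $8r^2-2r+1$ Pfaffians suffice at every length. The particles may travel along the whole wire and overtake each other.

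**Example 6 (Fragments).** Suppose that the particles lie in finitely many disjoint compact cells, arranged in any way, with at most $r$ particles in each. Take $h$ equal to $j$ on the $j$th cell. Theorem 4 covers every such state, with arbitrary correlations between cells, using a number of terms independent of the number of cells.

The proof attaches a unit vector to each particle and multiplies these vectors in a Clifford algebra, in order of increasing $h$. Orthogonal vectors anticommute, so we arrange for tied particles to have orthogonal vectors.

**Lemma 7.** There are continuous maps $u_1,\dots,u_n:W_r(h)\to\mathbb R^N$, permuted along with the particles, such that $\|u_i\|=1$, and $\langle u_i,u_j\rangle=0$ whenever $i\ne j$ and $h(x_i)=h(x_j)$.

*Proof.* We first find a continuous $v:\mathbb R^d\to\mathbb R^N$ that sends any $r$ distinct points to independent vectors. The vector $v_0$ of all monomials of degree less than $r$ has this independence property, by interpolation. So the semialgebraic set
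$$
\Big\{\sum_{i=1}^ra_iv_0(y_i):\ y_1,\dots,y_r\text{ distinct},\ \|a\|=1\Big\}
$$
does not contain $0$. Its dimension is at most $N-1$. By Lemma 13 there are $N$ linear functionals with no common zero on it. Composing them with $v_0$ gives $v$.

For $(x,t)\in W_r(h)\times\mathbb R$, let $L(x,t)=\{i:h(x_i)=t\}$. Let $\mathcal C(x,t)$ be the set of positive definite matrices $G$ with
$$
v(x_i)^\top Gv(x_j)=\delta_{ij}\qquad\text{for all } i,j\in L(x,t).
$$
This set is convex, and $\mathcal C(\sigma x,t)=\mathcal C(x,t)$.

Near a point $(x^0,t^0)$ we have $L(x,t)\subset L(x^0,t^0)$. Let $Y(x)$ have columns $v(x_i)$ for $i\in L(x^0,t^0)$. There are at most $r$ columns, so they are independent and the pseudo-inverse $Y^+$ is continuous. Then $(Y^+)^\top Y^++I-YY^+$ is a continuous local choice of an element of $\mathcal C(x,t)$. If there are no columns, take $I$.

By convexity, a partition of unity gives a global continuous choice $G(x,t)\in\mathcal C(x,t)$. By convexity again, we may apply $\mathcal Q$ to make $G$ symmetric in $x$. Now put $u_i(x)=G(x,h(x_i))^{1/2}v(x_i)$. ∎

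*Proof of Theorem 4.* For a real skew-symmetric $N\times N$ matrix $C$, define
$$
A^C_{ij}(x)=\operatorname{sgn}\big(h(x_j)-h(x_i)\big)\langle u_i,u_j\rangle+u_i^\top Cu_j .
$$
This is skew-symmetric and equivariant, with entries bounded by $1+\|C\|$. It is continuous because the inner product vanishes wherever the sign jumps.

Fix $x$ and choose $\pi\in S_n$ with $h(x_{\pi(1)})\le\dots\le h(x_{\pi(n)})$. For $i<j$, whether or not there is a tie,
$$
A^C_{\pi(i)\pi(j)}=u_{\pi(i)}^\top(I+C)u_{\pi(j)} .
$$
Lemma 14 then gives
$$
\operatorname{Pf}A^C(x)=\operatorname{sgn}(\pi)\,\ell_C(g),\qquad g=u_{\pi(1)}\cdots u_{\pi(n)}\in\operatorname{Spin}(N),
$$
where the linear functional $\ell_C$ does not depend on $n$. However many particles there are, $g$ lies in the same compact semialgebraic set, of dimension $K-1$.

By Lemma 14, $C\mapsto\ell_C(g)$ is a non-zero polynomial for each $g\in\operatorname{Spin}(N)$. By Lemma 13 there are $C_1,\dots,C_K$, depending only on $N$, such that the $\ell_{C_k}$ have no common zero on $\operatorname{Spin}(N)$. Take $A_k=A^{C_k}$ and $c=\min_g\sum_k\ell_{C_k}(g)^2$. The last claim follows from Lemma 1. ∎

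### 5.2 Comparison with Determinants

At width one, sorting by $h$ is locally constant and a single determinant suffices. At width two in $\mathbb R^3$, Theorem 4 uses 29 Pfaffians, but the number of determinants is already unbounded.

**Proposition 8.** For $d\ge3$ and $n\ge10$ we have $q_{\mathbb F}(n,d,2)\ge\lfloor\log_2(n-2)\rfloor-1$.

*Proof.* Let $K=\lfloor\log_2(n-2)\rfloor-2$ and $m=2^{K+1}$, so that $n\ge2m+2$. Let $h$ be the first coordinate and $a_j=3je_1$.

Given $v\in(S^2)^m$, place two particles at $a_j\pm v_j$ for each $j\le m$. Regard the $v_j$ as imaginary quaternions, and write their product as $v_1\cdots v_m=(y,y')\in\mathbb R^2\times\mathbb R^2$. Place one particle at $a_{m+1}+y$ and one at $a_{m+2}+y'$. Fix any remaining particles at $a_{m+3},a_{m+4},\dots$. Call this configuration $x(v)$, and let $Z\subset W_2(h)$ be the union of the orbits of all $x(v)$.

If $\sigma x(v)=x(v')$, then $v'_j=\pm v_j$ and the two quaternion products agree. So an even number of pairs are swapped, and $\sigma$ is even. Hence $\psi(\sigma x(v))=\operatorname{sgn}\sigma$ is well defined and continuous on $Z$.

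It also follows that $Z/S_n$ is the double cover of $(\mathbb{RP}^2)^m$ with class $w=t_1+\dots+t_m$, where $H^*((\mathbb{RP}^2)^m)=(\mathbb Z/2)[t_1,\dots,t_m]/(t_j^3)$. Up to trivial summands, $\xi$ is pulled back from the sum of the $m$ tautological line bundles. So $w_k(\xi)^2$ is pulled back from the elementary symmetric polynomial $E_k$ in $t_1^2,\dots,t_m^2$.

These variables square to zero, so $E_aE_b=\binom{a+b}aE_{a+b}$. By Lucas' theorem,
$$
E_2E_4\cdots E_{2^K}=E_{m-2}.
$$
Now $w^4=0$, whereas $w^3E_{m-2}=wE_1E_{m-2}=wE_{m-1}\ne0$. So $E_{m-2}$ is not a multiple of $w$, and by (F1) it is non-zero on the double cover. Apply Lemma 2(c). ∎

## 6 Targets of Unbounded Width

Power sums of high degree vanish on the set used in Proposition 8, because they are additive and each pair moves in only two dimensions. To obstruct Pfaffians we need large clusters of particles that move together.

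### 6.1 No Fixed Number of Pfaffians Is Universal

**Theorem 9.** Let $r$ be even, with $4\le r\le n$.

- (a) If $d\ge2$, then $p_{\mathbb R}(n,d,r)\ge\lfloor\log_2(r+4)\rfloor-1$.
- (b) If $d\ge3$, then $p_{\mathbb C}(n,d,r)\ge\lfloor\log_2(r+12)\rfloor-2$.
- (c) If $d\ge3$ and $r\ge J2^{J+2}$ for an integer $J\ge2$, then $p_{\mathbb R}(n,d,r)\ge\binom{J+2}2-2$. In particular, $p_{\mathbb R}(n,d,r)\ge(\tfrac12-o(1))(\log_2r)^2$.

Taking $r=n$ gives bounds for unrestricted targets. Parts (a) and (b) both equal $2$ at $r=4$, so the list in Example 3 is complete.

**Corollary 10.** One real Pfaffian approximates every real target if and only if $d=1$ or $n=2$. One complex Pfaffian approximates every complex target if and only if $d\le2$ or $n=2$.

The clusters are built by repeated doubling. For a closed manifold $M$ and $i\ge1$, let
$$
D_iM=(S^i\times M\times M)\big/\big((\omega,y,y')\sim(-\omega,y',y)\big).
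$$
A vector bundle $E$ over $M$ gives a bundle $D_iE$ over $D_iM$ in the same way.

Suppose that $M$ parametrises $m$-point subsets $\iota(y)$ of the open unit ball in $\mathbb R^d$, and that $i\le d-1$. Then $D_iM$ parametrises the $2m$-point subsets
$$
\tfrac12\big((\iota(y)+\omega)\cup(\iota(y')-\omega)\big)
$$
of the same ball. If $\xi$ pulls back to $E$ on $M$, then it pulls back to $D_iE$ on $D_iM$.

**Lemma 11.** If $M$ is connected of dimension $k\ge1$, then
$$
s_{2k+i}(D_iE)[D_iM]=\binom{k+i-1}{k}\,s_k(E)[M].
$$

This is a form of the known formula for homology operations on $BO$ (Kochman, 1973; Priddy, 1975). We give a direct proof in Appendix B.1.

*Proof of Theorem 9.* Starting from one particle at the origin, let $M_{a,b}=D_1^aD_2^b(\text{point})$. We require $b=0$ if $d=2$. This manifold parametrises configurations of $2^{a+b}$ particles, and has dimension
$$
k_{a,b}=2^a(2^{b+1}-1)-1 .
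$$
Distinct pairs $(a,b)$ give distinct dimensions.

On $D_i(\text{point})=\mathbb{RP}^i$, the bundle $\xi$ is a trivial line plus the tautological line, so $s_i(\xi)[\mathbb{RP}^i]=1$. The coefficient in Lemma 11 is $1$ when $i=1$. It is $k+1$ when $i=2$, and $D_2$ is only applied to manifolds of even dimension. Hence
$$
s_{k_{a,b}}(\xi)[M_{a,b}]=1\qquad\text{whenever } a+b\ge1. \tag{2}
$$

Let $\mathcal I$ be a set of $K$ pairs, each with $a+b\ge2$. Put
$$
n_0=\sum_{\mathcal I}2^{a+b},\qquad D=\sum_{\mathcal I}k_{a,b},\qquad\alpha=\prod_{\mathcal I}s_{k_{a,b}}(\xi)\in H^D(B_r).
$$
Assume that $n_0\le r$ and $2D\le dr$, with $2D<dr$ if $\mathbb F=\mathbb R$. We construct a set to which Lemma 2 applies, and then choose $\mathcal I$.

**The class is non-zero.** Place the clusters in disjoint balls and fix $r-n_0$ further particles elsewhere. This maps $M=\prod_{\mathcal I}M_{a,b}$ to $B_r$. Expand $\alpha$ using the additivity of the power sums. Each term assigns every factor of $\alpha$ to a cluster, and it vanishes unless each cluster receives total degree equal to its dimension. The factor of highest degree must go to the cluster of highest dimension, which it fills, and so on downwards. Only one term survives, and (2) gives $\alpha[M]=1$.

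**The class is not a multiple of $w_1(\xi)$.** It suffices to show that $(w_1(\xi)\beta)[M]=0$ for every $\beta\in H^{D-1}(B_r)$. The class $w_1(\xi)$ is a sum of contributions from the clusters. Consider a cluster $D_iM'$, and let $M''$ be the product of the others. There is a double cover
$$
\pi:S^i\times M'\times M'\times M''\to M .
$$
Since $a+b\ge2$, the bundle on $M'$ has even rank. By (F1), the contribution of this cluster is $\operatorname{tr}\gamma$, with $\gamma$ pulled back from $M'$.

By (F3), $\beta$ is a characteristic class of the covering whose fibres are the orderings of the particles. After pulling back by $\pi$, this covering does not depend on the coordinate in $S^i$. So $\gamma\,\pi^*\beta$ is pulled back from $M'\times M'\times M''$, which has dimension less than $D$. It is therefore zero, and (F1) gives $(\beta\operatorname{tr}\gamma)[M]=0$.

**The target.** By (F1), $\alpha$ is non-zero on the double cover of $B_r$ that trivialises $\det\xi$. By (F2) there are a closed $D$-manifold $\Sigma$ and a map $f:\Sigma\to B_r$, factoring through this cover, with $f^*\alpha\ne0$. In particular, $f^*\det\xi$ has a section of unit length. Both properties are preserved by homotopies of $f$.

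If $2D<dr$, we may take $f$ to be an embedding, and the section is then defined on $f(\Sigma)$. If $2D=dr$, we may take $f$ to be injective apart from finitely many double points. At each of these, the two values of the section agree up to sign. Multiply the section by $e^{\mathrm i\theta}$, where $\theta:\Sigma\to\mathbb R$ is continuous and takes suitable values at the finitely many preimages. The two values then agree, so we obtain a unit section of $\det\xi\otimes\mathbb C$ on $f(\Sigma)$.

Thus the preimage $Z_0\subset F_r$ of $f(\Sigma)$ carries a continuous antisymmetric $\mathbb F$-valued function of modulus $1$, and $\alpha\ne0$ on $Z_0/S_r$.

Let $h$ be the first coordinate. Add $n-r$ fixed particles whose values of $h$ are distinct and larger than any occurring in $Z_0$. Let $Z\subset W_r(h)$ be the union of the resulting orbits. The function extends to $Z$ by antisymmetry, $Z/S_n$ is homeomorphic to $Z_0/S_r$, and $\xi$ only gains a trivial summand. So $Z$ satisfies the hypotheses of Lemma 2.

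**Counting.** For (a), take $\mathcal I=\{(a,0):2\le a\le K+1\}$. Then $n_0=2^{K+2}-4$ and $D=n_0-K$. Our assumptions hold when $r\ge2^{K+2}-4$, and Lemma 2(a) gives $p_{\mathbb R}>K$.

For (b), take $\mathcal I=\{(0,b):2\le b\le K+1\}$. All the degrees are even, $n_0=2^{K+2}-4$ and $D=2n_0-2K$. Suppose that $r\ge2^{K+3}-12=2n_0-4$. Since $n_0\ge4$ and $K\ge1$, we get $r\ge n_0$ and $3r\ge6n_0-12\ge2D$. Lemma 2(b) gives $p_{\mathbb C}>K$.

For (c), take all pairs with $2\le a+b\le J$. Then $K=\binom{J+2}2-3$, $n_0=J2^{J+1}-4$ and $D<2n_0<r$. Lemma 2(a) gives $p_{\mathbb R}>K$. ∎

### 6.2 Unrestricted Targets in the Plane

In the plane, the linear bound of Ye et al. (2024) can be improved for real models without any assumption on the width.

**Theorem 12.** For $d=2$, every real target is a sum of at most $\sqrt{2n}+1$ real determinants, and hence of as many real Pfaffians.

The proof deforms the complex matrix of Example 3 and takes real parts at a few different phases. It is given in Appendix B.2.

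## 7 Neural Networks

### 7.1 Consequences for Architectures

Any pair matrix can be approximated uniformly on compact sets by an equivariant network. For instance, approximate it with a multilayer perceptron, take the skew-symmetric part and apply $\mathcal Q$. Since the Pfaffian is continuous, Theorems 4 and 12 give universal approximation by networks with the stated number of terms. They do not bound the size of those networks.

The lower bounds hold for networks of any size with continuous activations. Because they produce common zeros, they are unaffected by multiplying the terms by symmetric Jastrow factors. They also hold with any number of hidden rows and columns on which $S_n$ acts trivially. These add a trivial summand to $\xi$ and change none of the classes in Lemma 2.

### 7.2 Open Questions

**The Growth Rate.** Our bounds on the number of Pfaffians are polylogarithmic in $r$ from below and quadratic from above. For unrestricted targets in three dimensions we have not improved the linear upper bound. Do polylogarithmically many Pfaffians suffice there?

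**Training.** Our lower bounds concern pointwise accuracy, and do not imply a gap in variational energy. It would be interesting to know whether the matrices of Theorem 4, whose Pfaffians are jointly bounded away from zero at every system size, make long chains easier to optimise.

## A Useful Facts

### A.1 Topology

**(F1) Double covers.** Let $\pi:\tilde Y\to Y$ be a double cover with class $u\in H^1(Y)$ and transfer $\operatorname{tr}$. By the Gysin sequence, the kernel of $\pi^*$ is $uH^*(Y)$. For a bundle $E$ over $\tilde Y$, the direct image satisfies $w_1(\pi_*E)=\operatorname{tr}w_1(E)+(\operatorname{rank}E)\,u$. If $Y$ is a closed manifold, then $(\beta\operatorname{tr}\gamma)[Y]=(\gamma\,\pi^*\beta)[\tilde Y]$.

**(F2) Representing cycles.** Every homology class modulo 2 is the image of the fundamental class of a closed smooth manifold (Thom, 1954). A map from a closed $D$-manifold to a manifold of dimension greater than $2D$ is homotopic to an embedding. In dimension exactly $2D$, it is homotopic to an immersion that is injective apart from finitely many double points (Whitney, 1936).

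**(F3) Cohomology of configuration spaces.** For $d\ge2$, the map $H^*(BS_n)\to H^*(B_n)$ induced by the covering $F_n\to B_n$ is surjective modulo 2 (Fuks, 1970, for $d=2$; Cohen, 1976; see also Blagojević et al., 2021).

**(F4) Dimension.** For $d=2$, the space $B_n$ is homotopy equivalent to a finite simplicial complex of dimension $n-1$ (see Blagojević & Ziegler, 2014).

**(F5) Symmetric unitary matrices.** These form a compact manifold $\Lambda\cong U(n)/O(n)$, on which $U(n)$ acts transitively by $S\mapsto R^\top SR$. Each is diagonalised by a real orthogonal matrix. Those in which the eigenvalue $-1$ has multiplicity $j$ form a submanifold of codimension $j(j+1)/2$ (Arnold, 1967).

### A.2 Generic Parameters

The following dimension count is standard, see Dym & Gortler (2022).

**Lemma 13.** Let $T$ be a semialgebraic set of dimension less than $K$. Let $P(t,\theta)$ be a polynomial, with $\theta\in\mathbb R^m$, such that $P(t,\cdot)\not\equiv0$ for every $t\in T$. Then there are $\theta_1,\dots,\theta_K$ such that the functions $P(\cdot,\theta_k)$ have no common zero in $T$.

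*Proof.* Consider the set of $(t,\theta_1,\dots,\theta_K)$ with $t\in T$ and $P(t,\theta_k)=0$ for all $k$. Its fibres over $T$ have dimension at most $K(m-1)$, so it has dimension less than $Km$. Its projection to $\mathbb R^{Km}$ is therefore not surjective. ∎

### A.3 Pfaffians and Clifford Products

Let $\mathrm{Cl}_N$ be the algebra generated by $\mathbb R^N$ subject to $v^2=\|v\|^2$. Its even part has a basis of increasing products $e_S$, where $S\subset\{1,\dots,N\}$ has even size. The products of an even number of unit vectors form the compact group $\operatorname{Spin}(N)$, a double cover of $SO(N)$. Every element is a product of at most $N+2$ unit vectors, so this group is semialgebraic, of dimension $\binom N2$. The next lemma is a version of Wick's theorem.

**Lemma 14.** For skew-symmetric $C$, let $\ell_C$ be the linear functional on the even part of $\mathrm{Cl}_N$ with $\ell_C(e_S)=\operatorname{Pf}C_S$, where $C_S$ is the principal submatrix. Then $\ell_C(u_1\cdots u_n)$ is the Pfaffian of the skew-symmetric matrix with entries $u_i^\top(I+C)u_j$ for $i<j$. For each even $g\ne0$, the polynomial $C\mapsto\ell_C(g)$ is non-zero.

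*Proof.* Let $b(v,w)=v^\top(I+C)w$. On the exterior algebra of $\mathbb R^N$, let $\partial_v$ be the antiderivation with $\partial_vw=b(v,w)$, and let $\kappa(v)=(v\wedge\cdot)+\partial_v$. Then $\kappa(v)^2=b(v,v)=\|v\|^2$, so $\kappa$ extends to a representation of $\mathrm{Cl}_N$. Let $\ell(g)$ be the scalar component of $\kappa(g)1$.

In $\ell(u_1\cdots u_n)$, the wedge part of $\kappa(u_1)$ contributes nothing. Move $\partial_{u_1}$ to the right using $\partial_v\kappa(w)+\kappa(w)\partial_v=b(v,w)$ and $\partial_v1=0$. This gives
$$
\ell(u_1\cdots u_n)=\sum_{j=2}^n(-1)^j\,b(u_1,u_j)\,\ell(u_2\cdots\widehat{u_j}\cdots u_n),
$$
which is the expansion of the Pfaffian along its first row. Applying the result to basis vectors gives $\ell(e_S)=\operatorname{Pf}C_S$, so $\ell=\ell_C$.

Every monomial of $\operatorname{Pf}C_S$ involves exactly the indices in $S$. These polynomials are therefore linearly independent, which proves the last claim. ∎

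## B Additional Proofs

### B.1 Proof of Lemma 11

We first reduce to line bundles. The flag bundle of $E$ maps onto $M$ in homology. By (F2) there is therefore a map $M'\to M$ of closed $k$-manifolds, of odd degree, along which $E$ splits into lines. The induced map $D_iM'\to D_iM$ also has odd degree. Both sides of the formula are additive in $E$. So we may assume that $E$ is a line bundle, with class $t$, over a closed $k$-manifold $M$.

Let $\pi:S^i\times M\times M\to D_iM$ be the double cover. Its class $u$ is pulled back from $\mathbb{RP}^i$, so $u^{i+1}=0$. The plane bundle $D_iE$ is the direct image of $E$ on the first copy of $M$. Write $w_1,w_2$ for its classes and put $m=2k+i$. Expanding (1) gives
$$
s_m=\sum_l\binom{m-1-l}{l}w_1^{m-2l}w_2^l .
$$

By (F1), $w_1=u+\operatorname{tr}t$. If $\beta$ is a polynomial in $u,w_1,w_2$, then $t\,\pi^*\beta$ is pulled back from $M\times M$, so $(\beta\operatorname{tr}t)[D_iM]=0$. We may therefore replace $w_1$ by $u$. The terms with $l<k$ then vanish, because $m-2l>i$.

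A transverse section of $E^{\oplus l}$ with zero set $Y$ induces a transverse section of $(D_iE)^{\oplus l}$ with zero set $D_iY$. So $w_2^l$ is Poincaré dual to $D_iY$. If $l>k$, then $Y$ is empty and the term vanishes.

If $l=k$, then $Y$ is finite with $|Y|\equiv t^k[M]$. The manifold $D_iY$ consists of $|Y|$ copies of $\mathbb{RP}^i$, together with copies of $S^i$ on which $u$ vanishes. Hence $(u^iw_2^k)[D_iM]=t^k[M]$. The coefficient of this term is $\binom{k+i-1}{k}$. ∎

### B.2 Proof of Theorem 12

Let $V$ be the unitary orbital matrix of Example 3. The matrix $S=V^\top V$ is unchanged by permuting the particles, so it defines a map $S:B_n\to\Lambda$. Let $k$ be the largest integer with $k(k+1)/2\le n-1$, so that $k<\sqrt{2n}$.

We claim that $S$ is homotopic to a map into
$$
\Lambda_k=\{S'\in\Lambda:\operatorname{rank}(S'-I)\le k\}.
$$
By (F4) we may replace $B_n$ by a finite complex of dimension $n-1$. By (F5) and general position, we may then assume that $-1$ has multiplicity at most $k$ everywhere. By compactness, some arc around $-1$ contains at most $k$ eigenvalues at every point. Deform the identity of the unit circle to a map that sends the complement of this arc to $1$. Applying this deformation to the eigenvalues preserves $\Lambda$ and proves the claim.

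The map $U(n)\times\Lambda\to\Lambda\times\Lambda$ given by $(R,S)\mapsto(R^\top SR,S)$ is a proper submersion, and hence a fibre bundle. Lifting the homotopy gives a continuous $R:B_n\to U(n)$ with $S'=R^\top SR\in\Lambda_k$. Then $V'=VR$ is a unitary orbital matrix on $F_n$ with $V'^\top V'=S'$.

Choose unit complex numbers $\lambda_0,\dots,\lambda_k$ such that the numbers $\mu_l=-\bar\lambda_l^2$ are distinct and different from $1$. The real orbital matrices
$$
\Phi_l=\operatorname{Re}(\lambda_lV')=\tfrac12\lambda_l\,\overline{V'}\,(S'-\mu_lI)
$$
are bounded, and $|\det\Phi_l|=2^{-n}|\det(S'-\mu_lI)|$. A matrix in $\Lambda_k$ has at most $k$ eigenvalues other than $1$, so these $k+1$ determinants never vanish together. Since $\Lambda_k$ is compact, the sum of their squares is bounded away from zero. Lemma 1, with $W=F_n$, completes the proof. ∎

## References

Arnold, V. I. Characteristic class entering in quantization conditions. *Functional Analysis and Its Applications*, 1967.

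Bajdich, M., Mitas, L., Drobný, G., Wagner, L. K., and Schmidt, K. E. Pfaffian pairing wave functions in electronic-structure quantum Monte Carlo simulations. *Physical Review Letters*, 2006.

Blagojević, P. V. M., Cohen, F. R., Crabb, M. C., Lück, W., and Ziegler, G. M. *Equivariant Cohomology of Configuration Spaces Mod 2*. Springer, 2021.

Blagojević, P. V. M. and Ziegler, G. M. Convex equipartitions via equivariant obstruction theory. *Israel Journal of Mathematics*, 2014.

Caianiello, E. R. and Fubini, S. On the algorithm of Dirac spurs. *Il Nuovo Cimento*, 1952.

Carleo, G. and Rossi, R. A fixed universal determinant is variationally complete for continuum fermions. arXiv:2608.14476, 2026.

Chen, Z. and Lu, J. Exact and efficient representation of totally anti-symmetric functions. arXiv:2311.05064, 2023.

Cohen, F. R. The homology of $\mathcal C_{n+1}$-spaces, $n\ge0$. In *The Homology of Iterated Loop Spaces*. Springer, 1976.

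Cohen, F. R. and Handel, D. $k$-regular embeddings of the plane. *Proceedings of the AMS*, 1978.

Dym, N. and Gortler, S. J. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.

Elesedy, B. and Zaidi, S. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

Fu, L. Fermi Sets: Universal and interpretable neural architectures for fermions. arXiv:2601.02508, 2026.

Fuks, D. B. Cohomologies of the braid group mod 2. *Functional Analysis and Its Applications*, 1970.

Gao, N. and Günnemann, S. Neural Pfaffians: Solving many many-electron Schrödinger equations. *NeurIPS*, 2024.

Huang, H., Landsberg, J. M., and Lu, J. Geometry of backflow transformation ansatze for quantum many-body fermionic wavefunctions. *Communications in Mathematical Sciences*, 2023.

Hưng, N. H. V. The mod 2 equivariant cohomology algebras of configuration spaces. *Pacific Journal of Mathematics*, 1990.

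Hutter, M. On representing (anti)symmetric functions. arXiv:2007.15298, 2020.

Kim, J., Pescia, G., Fore, B., Nys, J., Carleo, G., Gandolfi, S., Hjorth-Jensen, M., and Lovato, A. Neural-network quantum states for ultra-cold Fermi gases. *Communications Physics*, 2024.

Kochman, S. O. Homology of the classical groups over the Dyer–Lashof algebra. *Transactions of the AMS*, 1973.

Milnor, J. W. and Stasheff, J. D. *Characteristic Classes*. Princeton University Press, 1974.

Pfau, D., Spencer, J. S., Matthews, A. G. D. G., and Foulkes, W. M. C. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Physical Review Research*, 2020.

Priddy, S. Dyer–Lashof operations for the classifying spaces of certain matrix groups. *Quarterly Journal of Mathematics*, 1975.

Robledo Moreno, J., Carleo, G., Georges, A., and Stokes, J. Fermionic wave functions from neural-network constrained hidden states. *PNAS*, 2022.

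Smale, S. On the topology of algorithms, I. *Journal of Complexity*, 1987.

Thom, R. Quelques propriétés globales des variétés différentiables. *Commentarii Mathematici Helvetici*, 1954.

Whitney, H. Differentiable manifolds. *Annals of Mathematics*, 1936.

Ye, H., Li, R., Gu, Y., Lu, Y., He, D., and Wang, L. $\tilde O(N^2)$ representation of general continuous anti-symmetric function. arXiv:2402.15167, 2024.

Zweig, A. and Bruna, J. Towards antisymmetric neural ansatz separation. arXiv:2208.03264, 2022.
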